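# Strong Brillinger mixing of determinantal point processes: lower bounds and examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary determinantal point process with an integrable kernel is known to be strongly Brillinger mixing: its reduced factorial cumulant measure of order $k$ has total variation at most $a^kk!$. We bound these total variations from below for real kernels, of arbitrary sign, whose mass is spread over sufficiently many scales. It follows that integrability is also necessary for real kernels whose size on dyadic shells is a power of $|x|$ times powers of iterated logarithms. For the sine process, the total variations are at most $(k!)^2$ up to exponential factors, and this order is attained along a subsequence. A complex kernel of Cauchy type shows that the restriction to real kernels cannot be removed.

*Keywords:* factorial cumulant measures, total variation, sine process, Bessel kernel, products of polynomials.

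## 1 Introduction

The joint intensities of a determinantal point process (DPP) are determinants built from a single function, its kernel $C$. This makes DPPs convenient models for repulsion [7], and it makes cumulants a natural tool for their asymptotic study. A stationary point process is Brillinger mixing when all its reduced factorial cumulant measures have finite total variation. Biscio and Lavancier [2] initiated the study of this property for DPPs with a real square-integrable kernel, and used it to derive central limit theorems.

Finer results require control of the total variations as the order $k$ grows. Heinrich [5] proved that they are at most $a^kk!$ when $C$ is integrable. From this *strong* Brillinger mixing he deduced tail triviality and rates of normal approximation. Integrability excludes the sine process and, in every dimension, the most repulsive DPP of [3], which is a leading example in [2]. Other mixing properties are available for such kernels [9], but we know of no lower bound in the literature that decides whether the strong property extends to them.

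The difficulty is that the cumulant density of order $k$ is a signed sum of $(k-1)!$ terms, which can cancel almost completely. Indeed, the complex kernel $\rho/(1+2i\pi\rho x)$ is not integrable, and yet its DPP is strongly Brillinger mixing. Our main result, Theorem 3.2, limits such cancellations for real kernels. If the mass $\lambda$ of $|C|$ in a shell of outer radius $R$ is spread over at least a constant times $(\log\log R)^2$ scales, then the total variation of some order $k>\log R$ is at least $(c\lambda)^k(k-1)!$. No condition on the signs or the derivatives of $C$ is needed.

We then consider real kernels whose size is a power of $|x|$ times powers of iterated logarithms. In this class Heinrich's condition is necessary and sufficient. Under a further non-degeneracy condition we find the growth of the total variations along a subsequence. It is $(k!)^2$, up to exponential factors, for the sine process. A by-product is that the Brillinger mixing asserted in [2, Theorem 3.2] needs an additional assumption. We do not prove the converse of Heinrich's theorem for all real kernels: those whose mass lies on very few scales are not covered.

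Section 2 fixes the notation. The lower bound is given in Section 3 and its applications in Section 4. Sections 5 and 6 contain the longer proofs, and Section 7 is an appendix on the division of bilinear forms.

## 2 Preliminaries

### 2.1 Determinantal point processes

The process $DPP(C)$ on $\mathbb R^d$ has joint intensities $\det[C(x_i-x_j)]_{1\le i,j\le k}$. Write $\mathcal F(C)(t)=\int C(x)e^{2i\pi x\cdot t}dx$, in the $L^2$ sense. For a continuous square-integrable Hermitian kernel, the process exists when $0\le\mathcal F(C)\le1$, see [7, 10]. Except in Section 4.3, we work under the following condition from [2].

**Condition $\mathcal K(\rho)$.** The function $C\in L^2(\mathbb R^d)$ is real, even and continuous, with $C(0)=\rho>0$ and $0\le\mathcal F(C)\le1$.

We measure the size of $C$ on a shell by
$$\Lambda(r,R)=\int_{r\le|x|\le R}|C(x)|\,dx,\qquad M(r,R)=\sup_{r\le|x|\le R}|C(x)|,$$
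both being zero if $r>R$. The symbols $\lesssim$ and $\asymp$ denote comparison up to constant factors.

### 2.2 Cumulant densities and Brillinger mixing

For $k\ge2$, the factorial cumulant measure of order $k$ of $DPP(C)$ has density [5, 10]
$$c_k(x_1,\dots,x_k)=(-1)^{k-1}\sum_{\sigma}\prod_{i=1}^kC(x_i-x_{\sigma(i)}),\tag{2.1}$$
where $\sigma$ runs over the $(k-1)!$ permutations with a single cycle. The reduced measure $\gamma^{red}_{[k]}$ has density $c_k(\cdot,0)$. We normalize its total variation by setting
$$v_k=\frac{\|\gamma^{red}_{[k]}\|}{(k-1)!}=\frac1{(k-1)!}\int|c_k(x_1,\dots,x_{k-1},0)|\,dx_1\cdots dx_{k-1}\in[0,\infty].$$

**Definition 2.1.** The process is *Brillinger mixing* if $v_k<\infty$ for all $k\ge2$. It is *strongly Brillinger mixing* if $\sup_{k\ge2}v_k^{1/k}<\infty$.

Young's convolution inequality, applied to each term of (2.1), gives
$$v_k\le\Big(\int|C|^{k/(k-1)}\Big)^{k-1}\le\rho\,\|C\|_1^{k-1}.\tag{2.2}$$
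This contains Heinrich's sufficient condition.

## 3 Main result

We begin with a bound that depends on a choice of shells. Its proof is the subject of Section 5.

**Proposition 3.1.** For every $B\ge1$ there are $\kappa\ge4$ and $c>0$, depending only on $d$ and $B$, with the following property. Let $C$ satisfy $\mathcal K(\rho)$. Let $D\ge1$ be an integer, $S\ge4$, $\lambda>0$ and $0<r_0<\dots<r_D\le t$. Put
$$m_j=\Lambda(3S^2r_{j-1},r_j/4),\qquad m_*=\Lambda(2t,4t).$$
Assume that, for $1\le j\le D$,

- **(H1)** $m_j\ge2^{-j}\lambda$ and $\Lambda(r_{j-1},r_j)\le Bm_j$;
- **(H2)** $(Sr_{j-1})^dM(S^2r_{j-1},r_j)\le\kappa^{-D}m_j$ and, if $j\ge2$, $r_{j-1}^dM(Sr_{j-1},r_j)\le\kappa^{-D}m_{j-1}$;
- **(H3)** $t^dM(t,5t)\le B^Dm_*$.

Then there is an integer $k$ with $2^D<k\le3^D+1$ such that
$$v_k\ge c^k\lambda^{k-2}m_*^2\,t^{-d}.$$
One can take $k\le3\cdot2^{D-1}+1$ if in addition, with $W_1=\{z:2S^2r_0\le|z|\le r_1/3\}$,

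- **(H4)** $B\int_{W_1}|C(z)C(x-z)|\,dz>|C(y)|\int_{W_1}|C(z)|\,dz$ whenever $2r_1\le|x|\le3|y|\le3r_D$.

Suitable shells exist as soon as the mass of $C$ is sufficiently spread out.

**Theorem 3.2.** There are $A_0,c_0>0$, depending only on $d$, such that the following holds. Let $C$ satisfy $\mathcal K(\rho)$, let $1\le r<R$ with $R\ge e^e$, and put
$$\lambda=\Lambda(r,R),\qquad H=\sup_{r\le|x|\le R}|x|^d|C(x)|.$$
If $\lambda\ge A_0H(\log\log R)^2$, then $v_k\ge(c_0\lambda)^k$ for some integer $k$ with $\log R<k\le4(\log R)^2$.

*Proof.* We may assume $\lambda>0$. We apply Proposition 3.1 with $B=2$. For later use, note that the argument works for any fixed $B\ge2$, with $A_0$ and $c_0$ depending on $B$.

Let $D$ be the least integer with $2^D\ge\log R$, so that $D\le3\log\log R$. Put $S=\kappa^D$ and $r_0=r$, and choose successively $r_1,\dots,r_D$ with
$$\Lambda(r_{j-1},r_j)=\tfrac\lambda8\big(2^{-j}+D^{-1}\big).$$
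These shells have total mass at most $\lambda/4$, and each has mass at least $A_0HD/72$.

Within $\{r\le|x|\le R\}$, a shell whose radii have ratio $T$ has mass at most $\sigma_dH\log T$, where $\sigma_d$ is the area of the unit sphere. Hence $\Lambda(r_{j-1},r_j)-m_j\le\sigma_dH\log(12S^2)$. For $A_0$ large we obtain
$$m_j\ge\tfrac12\Lambda(r_{j-1},r_j)\ge\max(2^{-j}\lambda/16,\,H).$$
This gives (H1) with $\lambda/16$ in place of $\lambda$. It also gives (H2), whose left-hand sides are at most $HS^{-d}$.

Similarly, $\Lambda(4r_D,R/4)\ge\lambda/2$. This region is covered by at most $2^{D+1}$ shells $\{2t\le|x|\le4t\}$ with $r_D\le t\le R/8$. One of them has mass $m_*\ge2^{-D-2}\lambda\ge2^{-D}H$, which gives (H3). We conclude that
$$v_k\ge c^k(\lambda/16)^{k-2}\,4^{-D-2}\lambda^2R^{-d}$$
for some $k$ with $\log R\le2^D<k\le3^D+1\le4(\log R)^2$. Since $4^{-D}\ge k^{-2}$ and $R^{-d}\ge e^{-dk}$, the result follows. ∎

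The choice $r=1$ yields a first necessary condition.

**Corollary 3.3.** Let $C$ satisfy $\mathcal K(\rho)$ and $C(x)=O(|x|^{-d})$. If $DPP(C)$ is strongly Brillinger mixing, then $\Lambda(0,R)=O((\log\log R)^2)$.

## 4 Applications

### 4.1 Kernels of regular size

Let $\log_i$ be the $i$-th iterated logarithm. For $\delta>0$ and real $\alpha_1,\dots,\alpha_p$, define for large $s$
$$\omega(s)=s^{-\delta}(\log_1s)^{\alpha_1}\cdots(\log_ps)^{\alpha_p}.$$

**Definition 4.1.** A kernel $C$ has *order* $\omega$ if $|C(x)|\lesssim\omega(|x|)$ for large $|x|$ and $\Lambda(s,2s)\gtrsim s^d\omega(s)$ for large $s$. The order is *uniform* if, in addition, there are $\ell,c>0$ such that $|C(x)|\ge c\,\omega(|x|)$ on at least two thirds of every axis-parallel cube of side $\ell$ sufficiently far from the origin.

Both notions involve only $|C|$. The next theorem is proved in Section 6.

**Theorem 4.2.** Let $C$ satisfy $\mathcal K(\rho)$ and have order $\omega$.

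1. $DPP(C)$ is strongly Brillinger mixing if and only if $C\in L^1(\mathbb R^d)$.
2. If $\delta=d$ and $C\notin L^1(\mathbb R^d)$, then $DPP(C)$ is Brillinger mixing, with $v_k^{1/k}\lesssim\Lambda(0,e^k)$. If moreover the order is uniform, then for large $n$
$$\max_{n<k\le3n}v_k^{1/k}\asymp\int_{|x|\le e^n}|C(x)|\,dx.$$
3. If $\delta<d$, then $DPP(C)$ is not Brillinger mixing.

### 4.2 Bessel kernels and discontinuous spectral densities

The Bessel-type kernels of [3] are proportional to $J_\nu(b|x|)/|x|^\nu$, where $b>0$, $\nu=(\sigma+d)/2$ and $\sigma\ge0$. The most repulsive DPP has $\sigma=0$. For $d=1$ it is the sine process.

**Corollary 4.3.** A Bessel-type DPP satisfying $\mathcal K(\rho)$ is strongly Brillinger mixing if and only if $\sigma>d-1$. It is Brillinger mixing if and only if $\sigma\ge d-1$. When $\sigma=d-1$, and in particular for the sine process, there is $a>1$ such that
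$$a^{-k}(k!)^2\le\|\gamma^{red}_{[k]}\|\le a^k(k!)^2.$$
The upper bound holds for all $k\ge2$. The lower bound holds for at least one $k$ in $(n,3n]$, for every large $n$.

*Proof.* Put $\delta=(\sigma+d+1)/2$. The classical asymptotics of $J_\nu$ give
$$|C(x)|=c|x|^{-\delta}\big(|\cos(b|x|-\theta)|+O(1/|x|)\big)$$
for some $c>0$ and $\theta$. On a distant unit cube, some partial derivative of $|x|$ has modulus at least $1/(2\sqrt d)$. The part of the cube where the cosine has modulus less than $\varepsilon$ therefore has volume $O(\varepsilon)$. Hence $C$ has uniform order $s^{-\delta}$, and Theorem 4.2 applies. When $\delta=d$ we have $\Lambda(0,e^n)\asymp n$. ∎

In particular, [2, Theorem 3.2] fails for the most repulsive DPP when $d\ge2$. The proof there takes one of the two Hahn–Jordan parts of $\gamma^{red}_{[k]}$ to be finite, which need not hold for a measure that is only locally finite. This observation does not refute the central limit theorems of [2].

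**Corollary 4.4.** Let $d=1$ and let $C$ satisfy $\mathcal K(\rho)$. If $\varphi=\mathcal F(C)$ has bounded variation and at least one jump, then $DPP(C)$ is Brillinger mixing but not strongly Brillinger mixing.

*Proof.* The function $2i\pi xC(x)=\int e^{-2i\pi xt}\,d\varphi(t)$ is bounded. By Wiener's theorem [6], the mean of its squared modulus over $[-s,s]$ tends to the sum of the squared jumps of $\varphi$, which is positive. Thus $C$ has order $1/s$, and Theorem 4.2 applies. ∎

### 4.3 A complex kernel

Theorem 4.2(1) and Corollaries 3.3 and 4.4 are false for complex kernels. The example below combines two classical tools: Cauchy's determinant, used as in Gaudin [4], and Penrose's tree inequality [8].

**Proposition 4.5.** The kernel $C(x)=\rho/(1+2i\pi\rho x)$ on $\mathbb R$ is not integrable, but $DPP(C)$ is strongly Brillinger mixing. There is a real kernel $\widetilde C$ satisfying $\mathcal K(\rho)$, with $|\widetilde C|\le|C|$ everywhere, whose DPP is not strongly Brillinger mixing.

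*Proof.* The process exists because $\mathcal F(C)(t)=e^{-t/\rho}\mathbf 1_{\{t>0\}}$. Cauchy's formula gives
$$\det[C(x_i-x_j)]=\rho^k\prod_{i<j}\big(1+f(x_i-x_j)\big),\qquad f(x)=-\frac1{1+(2\pi\rho x)^2}.$$
Hence $\rho^{-k}c_k$ is the sum, over connected graphs on $\{1,\dots,k\}$, of the product of $f(x_i-x_j)$ over the edges. Since $-1\le f\le0$, Penrose's inequality bounds its modulus by the same sum over trees, with $|f|$ in place of $f$. There are $k^{k-2}$ trees and $\int|f|=1/(2\rho)$. Therefore
$$\|\gamma^{red}_{[k]}\|\le\rho\,2^{1-k}k^{k-2}\le\rho\,e^kk!.$$

Now take $\widetilde C(x)=\operatorname{Re}(e^{-2i\pi x}C(x))$. Its Fourier transform is $\frac12e^{-(|t|-1)/\rho}\mathbf 1_{\{|t|>1\}}$, so Corollary 4.4 applies. ∎

## 5 Proof of Proposition 3.1

We integrate $c_k$ against a test function built in $D$ stages. At each stage, a signed combination of clusters of points behaves like a single path with prescribed endpoints. Two or three distant clusters are then merged, and the cancellations between the ways of joining them are undone by a bounded linear map.

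In this section $A$ denotes constants that depend only on $d$ and $B$ and may change between occurrences. They do not depend on $\kappa$, which is taken sufficiently large. We put $\varepsilon=\kappa^{-D/2}$ and assume $m_*>0$, the other case being trivial.

### 5.1 Strands and discretization

We work on the lattice $Z=h\mathbb Z^d$ with the kernel $K=h^dC$. The mesh $h$ is small in terms of all the other data, and will tend to $0$.

The following notation is a form of the usual diagram calculus for cumulants. Consider real polynomials in commuting variables $[a,b]=[b,a]$, $a,b\in Z$, called *strands*. A strand has two ends, located at $a$ and $b$, which are distinguished even if $a=b$.

A *gluing* of a monomial is a set of disjoint pairs of ends, called *links*, that creates no closed loop. It joins the strands into chains. Its *value* is the product of $K(x-y)$ over the links $\{x,y\}$, times the product of $[a,b]$ over the chains, where $a,b$ are the free ends of the chain. Links need no orientation because $K$ is even. This is what fails for complex Hermitian kernels.

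For a finite nonempty set $X\subset Z$, let $\Phi(X)$ be the sum of the values of all gluings of $\prod_{x\in X}[x,x]$. For monomials $P_1,\dots,P_q$, let $P_1\star\dots\star P_q$ be the sum of the values of those gluings of $P_1\cdots P_q$ in which each link joins two different $P_i$. Extend this operation multilinearly. Placing the internal links first shows that, for disjoint sets,
$$\Phi(X_1\cup\dots\cup X_q)=\Phi(X_1)\star\dots\star\Phi(X_q).\tag{5.1}$$
For a finitely supported function $\psi$ on finite sets, write $\Phi(\psi)=\sum_X\psi(X)\Phi(X)$.

Let $T_y$ be the linear form with $T_y[a,b]=2K(a-y)K(b-y)$ that vanishes on monomials of higher degree. If $|X|\ge2$, each unoriented path through all points of $X$ arises from $2^{|X|}$ gluings. Thus (2.1) gives, for $y\notin X$ and $k=|X|+1$,
$$|T_y\Phi(X)|=2^{k-1}h^{dk}|c_k(X,y)|.\tag{5.2}$$

Starting from the unit mass $\mu_0$ at the origin, define for $1\le j\le D$
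$$W_j=\{z:2S^2r_{j-1}\le|z|\le r_j/3\},\qquad G_j=\mu_{j-1}*|K|*\mu_{j-1},\qquad\bar m_j=\sum_{z\in W_j\cap Z}G_j(z),$$
$$g_j=G_j\mathbf 1_{W_j}/\bar m_j,\qquad\mu_j=\mu_{j-1}*g_j.$$
Put $w_j=\mu_j*\mu_j$ for $0\le j\le D$. Since $m_j>0$, we have $r_j>12S^2r_{j-1}$. By induction, $\mu_j$ is an even probability supported in $\{|x|\le r_j/2\}$. By (H1) and the convergence of Riemann sums,
$$m_j/2\le\bar m_j\le\sum_{r_{j-1}\le|x|\le r_j}|K(x)|\le4B\bar m_j.\tag{5.3}$$

Set $N=3^D$ and
$$V_j=(3r_j/h)^d,\qquad\tau_j=h^dM(Sr_{j-1},r_j),\qquad\eta_j=\varepsilon\bar m_j/V_j,$$
with $\eta_0=(2N)^8\tau_1$. The ball of radius $r_j$ contains at most $V_j$ lattice points, so $\bar m_j\le V_j\tau_j$. Together with the second part of (H2), this gives for large $\kappa$
$$\eta_j\le\tau_j,\qquad(2N)^8\tau_j\le\eta_{j-1}.\tag{5.4}$$
Let $\|\cdot\|_j$ be the weighted $\ell^1$ norm on polynomials for which a monomial of degree $p\ge1$ has norm $\eta_j^{p-1}$.

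### 5.2 Merging clusters

Fix $j\ge1$ and abbreviate $r=r_{j-1}$, $r'=r_j$, $\mu=\mu_{j-1}$, $m=\bar m_j$, $G=G_j$. Call $q\in\{2,3\}$ points $z_1,\dots,z_q\in Z$ *admissible centres* if all their mutual distances lie in $[2Sr,2r'/3]$. Two points within $2r$ of different centres are then at a distance in $[Sr,r']$.

**Lemma 5.1.** Let $P_1,\dots,P_q$ be nonconstant monomials of total degree $p\le N$, with all ends in $\{|x|\le2r\}$. Denote by $P^z$ the translate of $P$ by $z$. Summing over admissible centres with $z_1=0$, we have
$$\sum\|P_1^{z_1}\star\dots\star P_q^{z_q}\|_j\le Am^{q-1}\prod_{i=1}^q\|P_i\|_{j-1}.$$
If each $P_i$ is a single strand, the terms of degree at least two contribute at most $A\varepsilon m^{q-1}$.

*Proof.* Fix a gluing with $l$ links. Its value has degree $p-l$. The links induce a graph on $\{1,\dots,q\}$ with $s$ components, where $q-s\le l\le p-s$. Choose $q-s$ links forming a spanning forest, and complete it to a tree with $s-1$ auxiliary edges.

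We sum over the differences of centres along this tree. A chosen link contributes at most $4Bm$ by (5.3), and an auxiliary edge at most $V_j$. Every other link is bounded by $\tau_j$. The total is at most
$$(4Bm)^{q-s}(V_j\eta_j)^{s-1}\tau_j^{\,l-q+s}\eta_j^{\,p-l-s}\le A\varepsilon^{s-1}m^{q-1}\tau_j^{\,p-q}.$$
There are at most $(2p)^{2p}\le6^6(2N)^{8(p-q)}$ gluings, so (5.4) proves the first claim. If $p=q$, the degree equals $s$, which proves the second. ∎

A *frame* $u$ consists of admissible centres $z_1,\dots,z_q$ and points $a_i,b_i\in z_i+\operatorname{supp}\mu$. Let $\Gamma(u)$ be the part of degree one of $[a_1,b_1]\star\dots\star[a_q,b_q]$, and put
$$\nu(u)=m^{1-q}\prod_{i=1}^q\mu(a_i-z_i)\mu(b_i-z_i).$$
The next lemma recovers individual strands from the sums $\Gamma(u)$.

**Lemma 5.2.** There are a function $0\le w^\circ\le w_j$ with $\sum_x(w_j-w^\circ)(x)\le\varepsilon$ and translation-invariant real coefficients $\theta(a,b;u)$ such that
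$$w^\circ(a-b)[a,b]=\sum_u\theta(a,b;u)\nu(u)\Gamma(u),\qquad\sum_{a,b}|\theta(a,b;u)|\le A.$$
If $\theta(a,b;u)\ne0$, then $w_j(a-b)>0$, and $a,b$ lie within $r$ of a set of diameter at most $2r'/3$ that contains the centres of $u$. Under (H4), only frames with two centres are needed when $j\ge2$.

*Proof.* Say that a family of polynomials $(P_i)$ is *dominated* by $(Q_l)$ if $P_i=\sum_l\theta_{il}Q_l$ with $\sum_i|\theta_{il}|\le A$ for every $l$. This relation is transitive. We discard members that are zero, and we make every choice once for each translation class of centres.

Write $G_{il}=G(z_i-z_l)$. This is the mean of $|K(x-y)|$ when $x,y$ are independent with laws $\mu(\cdot-z_i)$ and $\mu(\cdot-z_l)$.

*Two centres.* For a frame with strands $[a,a']$ and $[b,b']$,
$$\Gamma=K(a'-b')[a,b]+K(a-b')[a',b]+K(a'-b)[a,b']+K(a-b)[a',b'].$$
Apply Lemma 7.1 coefficientwise, with $P(a,b)=K(a-b)$ and $Q(a,b)=[a,b]$. It shows that the family
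$$F(z_1,z_2,a,b)=m^{-1}G_{12}\,\mu(a-z_1)\mu(b-z_2)[a,b],$$
indexed by admissible $z_1,z_2$ and by $a,b$, is dominated by the two-centre members of $(\nu\Gamma)$.

*Three centres.* Consider the family
$$F'(z_1,z_2,z_3,a,b)=m^{-2}G_{13}G_{23}\,\mu(a-z_1)\mu(b-z_2)[a,b],$$
where $z_1-z_3$ and $z_2-z_3$ belong to $W_j$ and $|z_1-z_2|\ge2Sr$. These centres are admissible. We show that $F'$ is dominated by $(\nu\Gamma)$, splitting the triples into two cases.

*Case 1: $2BG_{12}\ge\min(G_{13},G_{23})$.* Here $F'$ is a multiple of $F(z_1,z_2,a,b)$, with factor at most $2B(G_{13}+G_{23})/m$. The sum of these factors over $z_3$ is at most $4B$. So this part of $F'$ is dominated by $F$.

*Case 2: $2BG_{12}<\min(G_{13},G_{23})$.* For frames with such centres, write $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, where $\Gamma_i$ collects the eight terms in which strand $i$ is in the middle of the chain.

Each term of $\nu\Gamma_1$ is a multiple of some $F(z_3,z_2,e,b)$. For this fixed member of $F$, sum the moduli of the factors over the four linked ends and over $z_1$. The result is at most
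$$8\sum_{z_1}\frac{G_{13}G_{12}}{m\,G_{23}}\le8.$$
Hence $(\nu\Gamma_1)$ is dominated by $F$, and so is $(\nu\Gamma_2)$ by symmetry. By subtraction, $(\nu\Gamma_3)$ is dominated by $(\nu\Gamma)$.

For a fixed middle strand $[e,e']$, the polynomial $\Gamma_3$ has the two-centre form above, with $K(a-b)$ replaced by
$$P_{ee'}(a,b)=K(a-e)K(e'-b)+K(a-e')K(e-b).$$
By Lemma 7.1, $(\nu\Gamma_3)$ dominates the family
$$m^{-2}\mu(e-z_3)\mu(e'-z_3)\,\|P_{ee'}\|\,\mu(a-z_1)\mu(b-z_2)[a,b],$$
where the norm is the $L^1$ norm for $\mu(\cdot-z_1)\otimes\mu(\cdot-z_2)$. Applying (7.1) for each fixed $a,b$ gives
$$\sum_{e,e'}\mu(e-z_3)\mu(e'-z_3)\|P_{ee'}\|\ge G_{13}G_{23}/112.$$
We obtain $F'$ by summing over $e,e'$ and multiplying by a factor at most $112$. This settles Case 2.

*Conclusion.* Define $w^\circ(a-b)[a,b]$ as the sum of $F'$ over the centres. Without the restriction $|z_1-z_2|\ge2Sr$, the coefficient would be $\mu*g_j*g_j*\mu=w_j$. By the first part of (H2), the missing mass is at most
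$$(5Sr/h)^d\max g_j\le(5Sr)^dM(S^2r,r')/m\le2\cdot5^d\kappa^{-D}\le\varepsilon.$$
The support property holds because each member of $F'$ was expressed through frames with centres among $z_1,z_2,z_3$.

Finally, assume (H4) and $j\ge2$. By uniform convergence of Riemann sums, for small $h$ we have $2B(g_1*|K|)(x)\ge|K(y)|$ at all lattice points in the range of (H4). Let $z$ be the longer of $z_1-z_3$ and $z_2-z_3$. Then $G_{12}$ is an average of $(g_1*|K|)(x)$ over points $x$ within $r$ of $z_1-z_2$. Likewise, $G(z)$ is an average of $|K(y)|$ over points $y$ within $r$ of $z$. All these points satisfy
$$2r_1\le|x|\le2|z|+r\le3|y|\le3r_D.$$
Thus $2BG_{12}\ge G(z)$, and Case 2 never occurs. ∎

### 5.3 The test function

**Lemma 5.3.** For $0\le j\le D$ and $a,b\in Z$ there are finitely supported functions $\psi^j_{ab}$ on finite subsets of $Z$, covariant under translations and zero when $w_j(a-b)=0$, such that:

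1. If $\psi^j_{ab}(X)\ne0$, then $X\cup\{a,b\}$ has diameter at most $r_j$, and $2^j\le|X|\le3^j$. Under (H4), $|X|\le3\cdot2^{j-1}$.
2. $\Phi(\psi^j_{ab})=w_j(a-b)[a,b]+E^j_{ab}$, where $\varepsilon_j:=\sum_b\|E^j_{0b}\|_j\le A^j\varepsilon$.
3. $\sum_{a,b}|\psi^j_{ab}(X)|\le2^{-j}(A/\lambda)^{|X|-1}$ for every $X$.

*Proof.* Let $\psi^0_{aa}$ be the indicator of $X=\{a\}$, and let $\psi^0_{ab}=0$ for $a\ne b$. Given level $j-1$, define
$$\psi^j_{ab}(X)=\sum_u\theta(a,b;u)\nu(u)\sum_{X=X_1\cup\dots\cup X_q}\ \prod_{i=1}^q\frac{\psi^{j-1}_{a_ib_i}(X_i)}{w_{j-1}(a_i-b_i)}.$$
In a nonzero term, each $X_i$ has diameter at most $r$ and lies within $2r$ of its centre. The $X_i$ are therefore at mutual distances greater than $r$. Property 1 follows from Lemma 5.2, since $2r'/3+4r\le r'$.

For the other two properties we use the identity
$$\sum_z\mu(a-z)\mu(b-z)=w_{j-1}(a-b).\tag{5.5}$$
By (5.1) and Lemma 5.2,
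$$E^j_{ab}=(w^\circ-w_j)(a-b)[a,b]+\sum_u\theta(a,b;u)\nu(u)\Delta(u),$$
where $\Delta(u)+\Gamma(u)$ is the $\star$-product of the polynomials $[a_i,b_i]+E^{j-1}_{a_ib_i}/w_{j-1}(a_i-b_i)$. Translation invariance lets us fix $z_1=0$ instead of $a=0$, so
$$\varepsilon_j\le\varepsilon+A\sum_{u:\,z_1=0}\nu(u)\|\Delta(u)\|_j.$$
Expand the $\star$-product. For fixed offsets $a_i-z_i$ and $b_i-z_i$, sum over the centres by Lemma 5.1. Then sum over the offsets by (5.5). This yields
$$\varepsilon_j\le A\big(\varepsilon+(1+\varepsilon_{j-1})^3-1\big).$$
Since $\varepsilon_0=0$, Property 2 follows by induction when $\kappa$ is large enough to keep all the bounds $A^j\varepsilon$ below $1$.

For a given $X$, the sets $X_i$ are determined up to order, being the classes of the relation $|x-y|\le r$. Summing over the centres by (5.5), we get
$$\sum_{a,b}|\psi^j_{ab}(X)|\le6A\,m^{1-q}\prod_{i=1}^q\sum_{a,b}|\psi^{j-1}_{ab}(X_i)|.$$
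By (H1) and (5.3), the prefactor is at most $(A_12^j/\lambda)^{q-1}$ for some $A_1=A_1(d,B)$. Since $2^{j(q-1)}2^{-(j-1)q}\le4^{q-1}2^{-j}$, Property 3 follows with the constant $4A_1$. ∎

*End of the proof of Proposition 3.1.* Let $Y=\{y\in Z:2t\le|y|\le4t\}$ and $f=|K|\mathbf 1_Y$. We estimate in two ways the quantity
$$I=\sum_{y\in Y}\sum_b|T_y\Phi(\psi^D_{0b})|.$$

The function $\mu_D*f$ is supported in $\{|x|\le5t\}$. By the Cauchy–Schwarz inequality, the main terms contribute
$$2\sum_{y\in Y}\sum_bw_D(b)|K(y)K(y-b)|\ge2\sum_x(\mu_D*f)(x)^2\ge2\Big(\frac h{11t}\Big)^d\Big(\sum_xf(x)\Big)^2.$$
Here $\sum_xf(x)\to m_*$ as $h\to0$. The error terms contribute at most $2\varepsilon_D(11t)^dh^dM(t,5t)^2$. By (H3) and the bound $\varepsilon_D\le A^D\kappa^{-D/2}$, we obtain for large $\kappa$ and small $h$
$$I\ge A^{-1}h^dm_*^2t^{-d}.$$

On the other hand, translate $y$ to the origin and apply (5.2) and Property 3. This gives
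$$I\le\sum_k2^{k-1}(A/\lambda)^{k-2}h^{dk}\sum_X|c_k(X,0)|,$$
where $k-1$ runs over the sizes allowed by Property 1, and $X$ runs over the sets of $k-1$ lattice points in $\{|x|\le5t\}$. Divide by $h^d$ and let $h\to0$. Since $c_k$ is continuous,
$$\sum_k2^{k-1}(A/\lambda)^{k-2}v_k\ge A^{-1}m_*^2t^{-d}.$$
For some $k$, the $k$-th term is at least $2^{-k}$ times the right-hand side. This is the required bound. ∎

## 6 Proof of Theorem 4.2

If $C$ is integrable, (2.2) gives strong Brillinger mixing. Otherwise $\delta\le d$, and we distinguish two cases.

### 6.1 The case $\delta=d$

Put $L(n)=\Lambda(0,e^n)$ and $\alpha_{p+1}=0$. Let $i$ be the first index with $\alpha_i\ne-1$. Since $C\notin L^1$, we have $\alpha_i>-1$. With the convention $\log_0n=n$, integration gives
$$L(n)\asymp(\log_{i-1}n)^{\alpha_i+1}\prod_{l>i}(\log_{l-1}n)^{\alpha_l}.$$
In particular $L(n)\to\infty$, $L(2n)\lesssim L(n)$ and $L((\log n)^3)=o(L(n))$.

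Since $|C(x)|\lesssim(1+|x|)^{-d/2}$, we have
$$\int|C|^{k/(k-1)}\lesssim\sum_{l\ge0}e^{-dl/2}L((l+1)k)\lesssim L(k).$$
By (2.2), the process is Brillinger mixing and $v_k^{1/k}\lesssim L(k)$.

For the lower bound, take $R=e^n$ and $r=\exp((\log n)^3)$ in Theorem 3.2. Then $\lambda\sim L(n)$. If $\alpha_1>-1$, we have $\lambda=n^{\alpha_1+1+o(1)}$ and $H\le n^{\max(\alpha_1,0)+o(1)}$. If $\alpha_1=-1$, we have $H\le(\log n)^{-3+o(1)}$. In both situations $H(\log n)^2=o(\lambda)$. Hence, for every large $n$, some $k>n$ satisfies $v_k^{1/k}\gtrsim L(n)$. So the process is not strongly Brillinger mixing.

Suppose now that the order is uniform. We check (H4) for the radii chosen in the proof of Theorem 3.2. The inner radius of $W_1$ tends to infinity, and its outer radius is at least twice as large. For large $n$, the grid cubes of side $\ell$ contained in $W_1$ therefore carry at least half of $\int_{W_1}\omega(|z|)\,dz$.

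Let $|x|\ge2r_1$. On at least one third of each such cube, both $|C(z)|\gtrsim\omega(|z|)$ and $|C(x-z)|\gtrsim\omega(|x|)$ hold. Thus
$$\int_{W_1}|C(z)C(x-z)|\,dz\gtrsim\omega(|x|)\int_{W_1}|C(z)|\,dz.$$
Moreover $|C(y)|\lesssim\omega(|x|)$ when $|y|\ge|x|/3$. The implied constants depend only on $C$, so (H4) holds for large $n$ with some $B\ge2$ depending only on $C$.

We run the proof of Theorem 3.2 with this $B$. As $2^D<2n$, the resulting order satisfies $k\le3\cdot2^{D-1}+1\le3n$. Together with $L(3n)\lesssim L(n)$, this proves Part 2.

### 6.2 The case $\delta<d$

Fix $D$ with $(d-\delta)2^D>d$. For $S\ge4$ and large $r_0$, put $r_j=(24S^2)^jr_0$ and $t=r_D$. Then
$$m_j=\Lambda(r_j/8,r_j/4)\asymp r_j^d\omega(r_j)\asymp\Lambda(0,r_j),\qquad m_*\asymp t^d\omega(t).$$
So (H1) and (H3) hold with $\lambda=\min_jm_j$ and a constant $B$ independent of $S$.

For large $r_0$, the left-hand sides in (H2) are $\lesssim S^{-d}m_j$ and $\lesssim S^{-\delta}m_{j-1}$ respectively, with constants independent of $S$. We fix $S$ so large that (H2) holds. Proposition 3.1 then gives
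$$\max_{2^D<k\le3^D+1}v_k\ge r_0^{(d-\delta)2^D-d-o(1)}.$$
Letting $r_0\to\infty$ shows that one of these finitely many $v_k$ is infinite. This proves Part 3 and completes the proof of Part 1. ∎

## 7 Appendix

Let $\mu,\mu'$ be probabilities with full support on two finite sets. All norms and inner products below refer to products of these measures, and $\|\cdot\|$ is the $L^1$ norm. For real matrices $P,Q$, put
$$(P\odot Q)(a,a';b,b')=P(a',b')Q(a,b)+P(a,b')Q(a',b)+P(a',b)Q(a,b')+P(a,b)Q(a',b').$$
This array represents the product of two bilinear forms. The inequality $\|P\odot Q\|\gtrsim\|P\|\|Q\|$ is a case of Enflo's theorem on products of polynomials, see [1]. We need a version with a linear inverse.

**Lemma 7.1.** For every $P$ there is a linear map $\mathcal L$ between these $L^1$ spaces, of norm at most $56$, such that $\mathcal L(P\odot Q)=\|P\|\,Q$ for all $Q$.

*Proof.* We may assume $\|P\|=1$. For a matrix $\sigma$ with $|\sigma|\le1$, let $J$ denote integration against $\sigma(a',b')$ in the variables $a',b'$. It has norm at most $1$, and
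$$J(P\odot Q)=\langle\sigma,P\rangle Q+UQ+VQ+\langle\sigma,Q\rangle P.$$
Here $U$ acts on the first variable with kernel $\sum_{b'}P(a,b')\sigma(a',b')\mu'(b')$, and $V$ acts analogously on the second. Both have norm at most
$$\zeta=\max\{\langle f\otimes g,P\rangle:\ |f|\le1,\ |g|\le1\}.$$

If $\zeta\le1/8$, take $\sigma=\operatorname{sign}P$. Then $\Pi Q=\langle\sigma,Q\rangle P$ is a projection of norm at most $1$, so $(I+\Pi)^{-1}=I-\Pi/2$ has norm at most $3/2$. By a Neumann series, $I+\Pi+U+V$ has an inverse of norm at most $12/5$. Composing this inverse with $J$ gives $\mathcal L$.

If $\zeta>1/8$, take for $\sigma$ a maximizer $f\otimes g$. Then $\Pi_1=U/\zeta$ and $\Pi_2=V/\zeta$ are commuting projections of norm at most $1$. Writing $F=J(P\odot Q)$, we have $\langle\sigma,F\rangle=4\zeta\langle\sigma,Q\rangle$. It follows that
$$Q=\frac1\zeta\Big(I-\frac{\Pi_1}2-\frac{\Pi_2}2+\frac{\Pi_1\Pi_2}3\Big)\Big(F-\frac{\langle\sigma,F\rangle}{4\zeta}P\Big).$$
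This defines $\mathcal L$, with norm at most $8\cdot\frac73\cdot3=56$. ∎

Taking for $\mu'$ a point mass, we obtain for all vectors $f,g$
$$\|f\otimes g+g\otimes f\|\ge\|f\|\,\|g\|/112.\tag{7.1}$$
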